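# Targeted Information Release for Heterogeneous Energy Storages over Many Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an operator should distribute price forecasts among energy storages that compete in quantities, with linear prices and quadratic costs. He, Yang and Zhang (2017) found the best number of recipients of one normal forecast, for identical storages and two periods. We optimize aggregate profit over all dynamic information policies, for heterogeneous storages and any finite horizon. We assume that the operator holds all non-public information and that each storage's cost is proportional over time to the price slope, which is automatic with two periods.

An explicit matrix test on the costs certifies that informing only the cheapest storages is optimal, for every square-integrable price process. When the test fails, we find the optimal policy for normal models, and for symmetric unimodal news that stays private for one period. In all cases the best targeted release earns at least $12\sqrt2-16>97\%$ of the largest possible gain, and this constant is sharp. Separately, we give the exact equilibrium of the normal multi-period model with private forecasts and arbitrary quadratic costs, which the 2017 paper left open.

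## 1 Introduction

A storage earns money by charging when energy is cheap and discharging when it is dear. Wind and solar generation make these price spreads hard to predict, so forecasts are valuable. But when many storages act on one forecast, their trades remove the spread that it predicted. An operator who holds a good forecast must therefore decide who should see it.

He, Yang and Zhang (2017), henceforth HYZ, proposed *targeted release*: give the forecast to some storages and nothing to the rest. Their Proposition 5 finds the best number of recipients for identical storages, two periods and normal shocks. It compares targeted releases only with one another. An operator could also add noise, correlate errors across recipients, delay messages or change the recipients over time. This raises three questions.

- When is targeted release optimal among all policies, and whom should it reach?
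- When it is not optimal, what is, and how large is the difference?
- How do heterogeneous storages with private forecasts trade over many periods?

We answer the first two under the proportional-cost condition (P) of Section 3, for an operator who holds all non-public information. Our main result, Proposition 4, bounds the gain from any policy by $\Phi^*V$. Here $V$ measures the operator's informational advantage, and $\Phi^*$ is a function of the costs that we determine exactly.

If an explicit matrix is positive semidefinite, release to the cheapest storages attains this bound for every square-integrable price process. Otherwise no targeted release attains it. A policy with a single auxiliary noise process then does, provided the model is normal or has symmetric unimodal news with a one-period lead. Proposition 5 shows, with no such distributional condition, that the best targeted release loses less than $3\%$ of the gain.

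Proposition 6 answers the third question in the normal model of HYZ, without condition (P). Their multi-period solution is an approximation that balances energy only on average. Ours is exact and balances it on every path.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 finds the equilibrium under an arbitrary policy, and Section 5 optimizes the policy. Section 6 treats private forecasts, and Section 7 lists what remains open. Proofs are in the Appendix.

## 2 Literature Review

Recent work on competing storages includes the efficiency bounds of Anunrojwong et al. (2024) and Jiang, Nie and Skoulakis (2026), and the heterogeneous dispatch game of Hu, Ludkovski and Zhang (2026). These papers take the information structure as given. Restricting the audience of a signal is studied by Cornand and Heinemann (2008), Zhou and Chen (2016), and Bimpikis, Crapis and Tahbaz-Salehi (2019). Murayama (2027) chooses the precision and audience of one announcement in a heterogeneous beauty contest.

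The closest results concern unrestricted information design in one-shot games, following Bergemann and Morris (2013). Smolin and Yamashita (2026) show that targeted disclosure can be optimal for all priors at once in *symmetric* linear-quadratic games, and they also use coupled normal signals. Miyashita and Ui (2024) prove targeted disclosure optimal for a symmetric continuum. For identical storages and two periods, the optimality of targeting, or of normal errors that cancel in the aggregate, belongs to this line of work.

Miyashita and Ui (2025) allow asymmetric players and a normal state, and characterize the optimum by semidefinite duality. With two periods and normal shocks our problem is an instance of their program, and our Lemma 1 is a form of their certificate. We go further by solving the problem for every cost profile, extending the solution to many periods and to non-normal laws, and finding the sharp loss from targeting.

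Several tools are borrowed. The projection approach to equilibrium goes back to Radner (1962). The perturbation into an unused dimension in Lemma 1 is familiar from Burer and Monteiro (2003). Section 6 uses the idea of Townsend (1983) that delayed publication of the state cuts off the hierarchy of forecasts.

## 3 Model

**Market structure.** Storages $i=1,\dots,n$ trade in periods $t=1,\dots,L$, where $L\ge2$. Storage $i$ sells $d_{it}$, a negative value being a purchase. The price is
$$P_t=\theta_t-\gamma_t\sum_i d_{it},$$
with deterministic slopes $\gamma_t>0$. The process $\theta$ is square-integrable and otherwise arbitrary.

**Storage model.** Each schedule must be *balanced*: $\sum_t d_{it}=0$ almost surely. With deterministic $\varepsilon_{it}\ge0$, the payoff is
$$\pi_i=\sum_t\left(P_td_{it}-\varepsilon_{it}d_{it}^2\right).$$
Sections 4 and 5 assume:

**(P)** There are numbers $e_i$ such that $\sum_t\varepsilon_{it}d_t^2=e_i\sum_t\gamma_td_t^2$ for every balanced $d\in\mathbb R^L$.

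This holds if $\varepsilon_{it}=e_i\gamma_t$, and in particular if the coefficients do not change over time. It always holds for $L=2$, with $e_i=(\varepsilon_{i1}+\varepsilon_{i2})/(\gamma_1+\gamma_2)$. We order the storages so that $e_1\le\dots\le e_n$, and put
$$a_i=\frac1{1+2e_i},\qquad b_i=\frac{1+a_i}2,\qquad w_i=a_ib_i,\qquad S_m=\sum_{i\le m}a_i .$$

**Information structure and sequence of events.** Public information is a filtration $(\mathcal F_t)$, and the operator's filtration satisfies $\mathcal G_t\supseteq\mathcal F_t$. The operator can randomize using a sequence $U$ of independent uniform variables, independent of $\sigma(\theta)\vee\mathcal G_L$. A *policy* gives each storage a filtration with
$$\mathcal F_t\subseteq\mathcal F^i_t\subseteq\mathcal G_t\vee\sigma(U).$$
*Targeted release to $J$* sets $\mathcal F^i=\mathcal G$ for $i\in J$ and $\mathcal F^i=\mathcal F$ otherwise.

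The operator first commits to a policy. In each period the storages receive their information and trade simultaneously. As in HYZ, they do not condition on rivals' past trades.

The *HYZ price model* has $\theta_t=\beta_t+\eta_t$ and $\eta_t=\delta\eta_{t-1}+\nu_t$, with $\beta_t$ deterministic, $\eta_0=0$ and $|\delta|<1$. Here $\nu_t\sim N(0,1/\alpha_t)$, and $\eta_t$ becomes public at $t+1$. At $t$ the operator sees $x_{0t}=\eta_t+\xi_{0t}$, where $\xi_{0t}\sim N(0,1/\sigma)$. All innovations and errors are independent.

| Symbol | Meaning |
|---|---|
| $e_i$, $a_i$ | Relative cost and responsiveness of storage $i$ |
| $z$, $V$ | The operator's news and its squared norm |
| $\psi$ | Residual price spread |
| $q_i$ | Share of the variance of $\psi$ that storage $i$ predicts |
| $\Phi_m$ | Gain per unit of $V$ from informing the $m$ cheapest storages |
| $\Phi^*$ | Sharp upper bound on the gain per unit of $V$ |

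*Table 1: Notation.*

## 4 Model Analysis

### 4.1 A Single Storage

For $s<L$, let $\Gamma_s=(\sum_{t>s}1/\gamma_t)^{-1}$ and $g_s=\gamma_s+\Gamma_s$. Let $f^s$ be the schedule that sells one unit at $s$ and buys it back afterwards:
$$f^s_t=0\ \ (t<s),\qquad f^s_s=1,\qquad f^s_t=-\Gamma_s/\gamma_t\ \ (t>s).$$
Its *spread* is $\vartheta_s=\sum_tf^s_t\theta_t$.

These schedules form a weighted Helmert basis of the balanced vectors. A lone storage using $\sum_sc_sf^s$ earns $\sum_s[\vartheta_sc_s-(1+e_1)g_sc_s^2]$. It therefore takes $c_s$ proportional to its current forecast of $\vartheta_s$.

### 4.2 Decentralized Multi-Period Model

**Equilibrium concept.** In a Bayesian–Nash equilibrium, each storage maximizes expected payoff over all balanced, square-integrable schedules adapted to its filtration. We do not impose linearity or symmetry.

Let $H$ be the Hilbert space of sequences $(c_s)_{s<L}$ with $c_s\in L^2(\mathcal G_s\vee\sigma(U))$ and inner product $\langle c,c'\rangle=\sum_sg_s\mathbb E[c_sc_s']$. It carries the orthogonal projections
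$$(E_ic)_s=\mathbb E[c_s\mid\mathcal F^i_s],\qquad (E_0c)_s=\mathbb E[c_s\mid\mathcal F_s].$$
Define
$$u_s=\mathbb E[\vartheta_s\mid\mathcal G_s]/g_s,\qquad z=u-E_0u,\qquad V=\|z\|^2 .$$

**Proposition 1.** *Assume (P). For every policy, the equation*
$$\psi+\sum_ia_iE_i\psi=z\tag{1}$$
*has a unique solution in $H$, and the equilibrium is unique. It is $d_i=\sum_sc_{is}f^s$, where*
$$c_i=a_i\left(\frac{E_0u}{1+S_n}+E_i\psi\right),\qquad 
\mathbb E\pi_i=w_i\left(\frac{\|E_0u\|^2}{(1+S_n)^2}+\|E_i\psi\|^2\right).$$

The first payoff term is what the storage earns when nothing is released. The *gain* of a policy, meaning the increase in aggregate expected payoff, is thus $\sum_iw_i\|E_i\psi\|^2$. It vanishes if $V=0$, so we assume $V>0$.

A *configuration* consists of a unit vector $p$ and vectors $y_1,\dots,y_n$ in a Euclidean space, with $\langle y_i,p-y_i\rangle=0$ for all $i$. Put
$$q_i=\langle p,y_i\rangle=|y_i|^2\in[0,1],\qquad Z=p+\sum_ia_iy_i,\qquad \Phi=\frac{\sum_iw_iq_i}{|Z|^2}.\tag{2}$$
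We call $\Phi$ its *value*. Since $|Z|\ge1$ and $n+1$ dimensions suffice, there is a largest value $\Phi^*$.

Every policy yields the configuration $p=\psi/\|\psi\|$, $y_i=E_ip$. By (1), $Z=z/\|\psi\|$, so
$$\text{gain}=\Phi V\le\Phi^*V.\tag{3}$$

## 5 Operational Policy Analysis

### 5.1 Public Forecast Provision

Public provision is release to all $n$ storages, so we evaluate every audience at once.

**Proposition 2.** *Assume (P). Release to $J$ yields the configuration with $y_i=p$ on $J$ and $y_i=0$ elsewhere. Its gain is*
$$V\,\frac{\sum_{i\in J}w_i}{(1+\sum_{i\in J}a_i)^2},$$
*and this is maximized by a set of the form $\{1,\dots,m\}$. In the HYZ price model,*
$$V=\sum_{s<L}\frac1{g_s}\Big(1-\Gamma_s\sum_{t>s}\frac{\delta^{t-s}}{\gamma_t}\Big)^2\frac{\sigma}{\alpha_s(\alpha_s+\sigma)}.\tag{4}$$

The gain from a public forecast therefore increases with its precision. This corrects the payoff in Proposition 4 of HYZ, which has $\sigma/(\alpha+\sigma)^2$ in place of $\sigma/(\alpha(\alpha+\sigma))$. Their expression corresponds to a forecast variance of $1/\sigma$, whereas the variance is $1/\alpha+1/\sigma$. Their optimal audience size is unaffected.

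### 5.2 Correlated Noisy Forecasts

Each of the following conditions lets the operator realize more configurations.

**(H1) Normal model.** $\mathcal G_t=\sigma(X_1,\dots,X_t)$ for centered random vectors $X_t$ that are jointly normal with $\theta$. Also $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$, where $Y_t$ is linear in $X_1,\dots,X_t$.

**(H2) Symmetric unimodal news with a one-period lead.** $\mathcal G_{t-1}\subseteq\mathcal F_t$ for $t\ge2$, and $z_s=\kappa_s\omega_s$ with $\kappa_s$ measurable for $\mathcal F_s$. The variable $\omega_s$ is $\mathcal G_s$-measurable, is independent of $\mathcal F_s$, and has a symmetric unimodal law with mean zero and finite variance.

Condition (H1) covers the HYZ price model and permits any lead time. Condition (H2) permits changing volatility and uniform, Laplace or finite-variance Student news.

**Proposition 3.** *Assume (P), and (H1) or (H2). For every configuration in $\mathbb R^2$, of value $\Phi$, some policy has gain $\Phi V$.*

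The policy draws one artificial copy of the operator's news. Each storage receives its own linear combination of the real and artificial versions.

### 5.3 Targeted Information Release

Let $W$ be the continuous function on $[0,S_n]$ with $W(0)=0$ and slope $b_i$ on $(S_{i-1},S_i)$. Put
$$F(S)=\frac{W(S)}{(1+S)^2},\qquad \Phi_m=F(S_m),\qquad \tau_m=\frac{2W(S_m)}{1+S_m}.$$
The sign of $F'$ is that of $W'(S)(1+S)-2W(S)$, which is strictly decreasing and is positive on $(0,S_1)$. So $F$ has a unique maximizer $S^*$, and $S^*\ge S_1$.

For $m=1,\dots,n$, define the *test matrix*
$$M_m=\operatorname{diag}(\mu)+\Phi_maa^{\top},\qquad 
\mu_i=\begin{cases}a_i(b_i-\tau_m),&i\le m,\\ a_i(\tau_m-b_i),&i>m.\end{cases}$$

**Proposition 4 (main result).** *Assume (P). No policy gains more than $\Phi^*V$, and $\Phi^*$ is determined as follows.*

*(a) If $M_m$ is positive semidefinite, then $\Phi^*=\Phi_m$. Release to the $m$ cheapest storages is then optimal among all policies, for every $\theta$, $\mathcal F$ and $\mathcal G$. This happens in particular if $b_{m+1}\le\tau_m\le b_m$, where $b_{n+1}=0$.*

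*Suppose instead that no $M_m$ is positive semidefinite. Then every targeted release gains strictly less than $\Phi^*V$, and $S_{j-1}<S^*<S_j$ for some $j\ge2$.*

*(b) If $e_i=e_j$ for some $i\ne j$, then $\Phi^*=F(S^*)$.*

*(c) Otherwise, let $p=(1,0)$. For $v=(v_1,v_2)$ with $v_2>0$, define a configuration by*
$$y_i=\frac12\Big(p+\frac{b_ip-v}{|b_ip-v|}\Big)\quad(i\ne j),\qquad 
y_j=\frac12\Big(p-\frac{b_jp-v}{|b_jp-v|}\Big).\tag{5}$$
*With $Z(v)$ and $\Phi(v)$ given by (2), the equation*
$$v=2\Phi(v)Z(v)\tag{6}$$
*has exactly one solution with $v_2>0$, and at that solution $\Phi^*=\Phi(v)$. Every policy that gains $\Phi^*V$ has $0<q_i<1$ for all $i$.*

*Under (H1) or (H2), the gain $\Phi^*V$ is attained in cases (b) and (c) as well. Under either condition, therefore, some targeted release is optimal if and only if some $M_m$ is positive semidefinite.*

For identical storages, $S^*=\min\{1,S_n\}$. If $m=1+2e_1$ is an integer no larger than $n$, case (a) applies. For $L=2$ this $m$ is the audience size of HYZ. Under (P), their rule is thus optimal among all policies, for every horizon and price law, whenever it gives a feasible integer.

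With heterogeneous storages, no such numerical coincidence is needed. Take $e_1=e_2=3/4$ and $e_i\ge2$ for $i\ge3$. Then
$$b_3\le\tfrac35<\tau_2=\tfrac{28}{45}<b_2=\tfrac7{10}.$$
Informing exactly two storages is optimal, and remains so for all nearby costs.

Case (c) occurs, for example, at $e=(1/4,1/2,1)$, where $j=2$. The operator would like to inform the marginal storage $j$ only in part, but its forecast errors then disturb the price. The optimal policy gives every other storage an error of the opposite sign, so that all of them help to absorb the disturbance. However large $n$ is, this policy is found from two equations in two unknowns.

Attainment does need some distributional condition. Take $L=n=2$, $0<e_1=e_2<1/2$, trivial public information, and $z=\pm1$ with equal probabilities. This is case (b), with $S^*=1$. Equality in (9) below would force $\psi=z/2$, and hence $E_1z+E_2z=(1+2e_1)z$. Since $|E_iz|\le1$, each $E_iz$ would have the sign of $z$ and so reveal it. The sum would then be $2z$, a contradiction.

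The next result needs neither (H1) nor (H2).

**Proposition 5.** *Assume (P). If $S^*=S_m$, release to the $m$ cheapest storages is optimal. If $S_{j-1}<S^*<S_j$, then*
$$\max\{\Phi_{j-1},\Phi_j\}\ \ge\ \Big[1-\big(\sqrt j-\sqrt{j-1}\big)^4\Big]\Phi^*\ \ge\ (12\sqrt2-16)\,\Phi^*.$$
*Hence a targeted release chosen from the costs alone earns at least $12\sqrt2-16\approx0.9706$ times the gain of any policy. For each $j\ge2$, the bracketed constant is the exact ratio of the best targeted gain to the optimal gain in some two-period normal market.*

The operator can thus choose a nearly optimal audience without a model of the price process. The relative loss is $O(j^{-2})$ as the audience grows.

## 6 Model Generalizations

We now drop (P) and add private forecasts to the HYZ price model. At $t$, storage $i$ receives $x_{it}=\eta_t+\xi_{it}$, with independent errors $\xi_{it}\sim N(0,1/\rho_i)$. The forecast $x_{0t}$ is public. Thus $\mathcal F^i_t$ is generated by $\eta_s$ for $s<t$ and by $x_{0s},x_{is}$ for $s\le t$. Write $\hat x_{is}=x_{is}-\delta\eta_{s-1}$ for $i=0,\dots,n$.

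Let $Q_t=\operatorname{diag}(\gamma_t+2\varepsilon_{it})+\gamma_t\mathbf 1\mathbf 1^\top$, and let $K_t$ be its diagonal part. For $0\le s<L$, put
$$R_s=\Big(\sum_{t>s}Q_t^{-1}\Big)^{-1},\qquad R_s^\circ=\Big(\sum_{t>s}K_t^{-1}\Big)^{-1},\qquad h_s=R_s\sum_{t>s}\delta^{t-s}Q_t^{-1}\mathbf 1 .$$
For $1\le s<L$, put $N_s=Q_s+R_s$ and $\Omega_s=(K_s+R_s^\circ)\operatorname{diag}(1/\rho_i)$. Both are positive definite. The vectors of response factors are
$$C_s=\big(N_s+(\alpha_s+\sigma)\Omega_s\big)^{-1}(\mathbf 1-h_s),\qquad B_s=\sigma N_s^{-1}\Omega_sC_s .$$
Finally, let
$$\bar c_s=B_s\hat x_{0s}+C_s\nu_s,\qquad \tilde c_s=(C_{is}\xi_{is})_{i=1}^n,\qquad \lambda=R_0\sum_t\beta_tQ_t^{-1}\mathbf 1,$$
and set $\bar c_L=\tilde c_L=0$.

**Proposition 6.** *In this model, for any $L\ge2$, $\gamma_t>0$, $\varepsilon_{it}\ge0$ and positive precisions, the equilibrium is unique. The vector of trades at $t$ is*
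$$d_t=Q_t^{-1}(\beta_t\mathbf 1-\lambda)+\bar c_t+\tilde c_t+\sum_{s<t}\Big[Q_t^{-1}\big((\delta^{t-s}\mathbf 1-h_s)\nu_s-R_s\bar c_s\big)-K_t^{-1}R_s^\circ\tilde c_s\Big].\tag{7}$$

Storage $i$ responds to current forecasts by trading $B_{it}\hat x_{0t}+C_{it}\hat x_{it}$. One period later it can split that trade into a part its rivals know and a part due to its own error. The known parts are unwound strategically, through $Q_t$. The errors are unwound as if each storage were alone, through $K_t$.

## 7 Conclusion

Under proportional costs, one test certifies that informing the cheapest storages is optimal among all dynamic policies. Under (H1) or (H2) the test is also necessary, and we have found the optimal policy when it fails. Without either condition, the best targeted release still earns more than $97\%$ of the largest gain.

We have not found the exact optimum in cases (b) and (c) for general price laws, nor the optimal policy without (P) or with capacity limits. If storages hold private forecasts that cannot be withdrawn, the bound (3) remains valid once those forecasts are included in $\mathcal G$, but it need not be attainable.

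## References

Anunrojwong, J., S. Balseiro, O. Besbes and B. Xu (2024). Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685.

Bergemann, D. and S. Morris (2013). Robust predictions in games with incomplete information. *Econometrica* 81, 1251–1308.

Bimpikis, K., D. Crapis and A. Tahbaz-Salehi (2019). Information sale and competition. *Management Science* 65, 2646–2664.

Burer, S. and R. Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming* 95, 329–357.

Cornand, C. and F. Heinemann (2008). Optimal degree of public information dissemination. *Economic Journal* 118, 718–742.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

He, Q.-C., Y. Yang and B. Zhang (2017). Information management for decentralized energy storages under market uncertainties. arXiv:1702.07615.

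Hu, R., M. Ludkovski and H. Zhang (2026). Modeling stochastic multi-agent interaction in intraday battery energy storage dispatch with market power. arXiv:2605.01178.

Jiang, Z., X. Nie and S. Skoulakis (2026). The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660.

Miyashita, M. and T. Ui (2024). On the Pettis integral approach to large population games. arXiv:2403.17605.

Miyashita, M. and T. Ui (2025). LQG information design. arXiv:2312.09479, version of August 2025.

Murayama, K. (2027). Optimal transparency in graphon games. arXiv:2612.49945.

Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics* 33, 857–881.

Smolin, A. and T. Yamashita (2026). Information design in smooth games. *Theoretical Economics*, forthcoming; arXiv:2202.10883.

Townsend, R. (1983). Forecasting the forecasts of others. *Journal of Political Economy* 91, 546–588.

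Zhou, J. and Y.-J. Chen (2016). Targeted information release in social networks. *Operations Research* 64, 721–735.

## Appendix. Proofs

**Proof of Proposition 1.** Each $f^s$ is balanced, and $\sum_t\gamma_t(f^s_t)^2=g_s$. If $s<s'$, then $\gamma_tf^s_t$ is constant on the support of $f^{s'}$, so $\sum_t\gamma_tf^s_tf^{s'}_t=0$. The $f^s$ are therefore an orthogonal basis of the balanced vectors.

The relation $d_i=\sum_sc_{is}f^s$ is triangular with unit diagonal. Hence $d_i$ is adapted exactly when $c_i=E_ic_i$. By (P) and the independence of $U$,
$$\mathbb E\pi_i=\langle\chi,c_i\rangle-e_i\|c_i\|^2,\qquad \chi=u-\sum_lc_l .$$
This is strictly concave in $c_i$, with first-order condition $c_i=a_iE_i\chi$. Equilibria thus correspond to solutions of $\chi+\sum_ia_iE_i\chi=u$.

The operator $\mathrm{Id}+\sum_ia_iE_i$ is bounded, self-adjoint and at least the identity, so it is invertible. Since $E_iE_0=E_0E_i=E_0$, the solution is $\chi=E_0u/(1+S_n)+\psi$. Applying $E_0$ to (1) gives $E_0\psi=0$, so $E_i\psi$ is orthogonal to $E_0u$. The first-order condition gives $\mathbb E\pi_i=(1+e_i)\|c_i\|^2$, and $(1+e_i)a_i^2=w_i$. ∎

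**Proof of Proposition 2.** Under release to $J$, we have $E_iz=z$ on $J$ and $E_iz=0$ elsewhere. So $\psi=z/(1+\sum_Ja_i)$ solves (1), which gives the configuration and the gain.

Among the maximizing sets, choose $J$ with the smallest sum of indices. It is nonempty. Suppose $l\in J$, $i\notin J$ and $i<l$. Let $\bar S$ and $\bar W$ be the sums of $a$ and $w$ over $J\setminus\{l\}$, and put
$$\varphi(x)=\frac{\bar W+x(1+x)/2}{(1+\bar S+x)^2}.$$
The sign of $\varphi'$ is that of $(1+\bar S)/2-2\bar W+(\bar S+\frac12)x$, which increases in $x$. As $0<a_l\le a_i$, it follows that $\varphi(a_l)\le\max\{\varphi(0),\varphi(a_i)\}$. Deleting $l$ or replacing it by $i$ then gives a maximizer with a smaller index sum, a contradiction.

In the HYZ price model,
$$g_sz_s=\Big(1-\Gamma_s\sum_{t>s}\delta^{t-s}/\gamma_t\Big)\frac{\sigma}{\alpha_s+\sigma}(\nu_s+\xi_{0s}).$$
The variance of $\nu_s+\xi_{0s}$ is $1/\alpha_s+1/\sigma$, and (4) follows. ∎

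**Proof of Proposition 3.** We first construct $\tilde z\in H$ with $\|\tilde z\|^2=V$ and $\langle z,\tilde z\rangle=0$, having the following property. Write $\zeta_s=(z_s,\tilde z_s)$. For each unit vector $k\in\mathbb R^2$, some filtration $\mathcal F^{(k)}$ allowed in a policy satisfies
$$\mathbb E[\zeta_s\mid\mathcal F^{(k)}_s]=(k\cdot\zeta_s)\,k\qquad(s<L).$$

*Under (H1).* Here $z_s=\ell_s(X)$ is linear in $X_1,\dots,X_s$. Use $U$ to draw an independent copy $\tilde X$ of $X$, and let $\tilde z_s=\ell_s(\tilde X)$. The vectors
$$X'=k_1X+k_2\tilde X,\qquad X''=-k_2X+k_1\tilde X$$
are again independent copies of $X$.

Let $\mathcal F^{(k)}_t$ be generated by $X'_s$ and $Y_s(X'')$ for $s\le t$. It lies in $\mathcal G_t\vee\sigma(U)$. It contains $\mathcal F_t$ because $Y_s(X)=k_1Y_s(X')-k_2Y_s(X'')$. The component of $\zeta_s$ along $k$ is $\ell_s(X')$, which is known at $s$. The orthogonal component is $\ell_s(X'')$. Its conditional mean is zero, by independence and $\mathbb E[z_s\mid\mathcal F_s]=0$.

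*Under (H2).* By Khinchine's theorem (Feller 1971, §V.9), a symmetric unimodal law is a scale mixture of the uniform law on $[-1,1]$. That uniform law is the law of one coordinate of a uniform point on the unit sphere of $\mathbb R^3$. Hence the law of $\omega_s$ is the first marginal of a law on $\mathbb R^2$ that is invariant under rotations and reflections.

Use $U_s$ to draw $\tilde\omega_s$, given $\omega_s$, so that the pair has this law. Put $\tilde z_s=\kappa_s\tilde\omega_s$. Let $\mathcal F^{(k)}_s$ be generated by $\mathcal F_s$, by $U_1,\dots,U_{s-1}$ and, if $s<L$, by $k_1\omega_s+k_2\tilde\omega_s$. This is a filtration because $\mathcal G_{s-1}\subseteq\mathcal F_s$. The pair $(\omega_s,\tilde\omega_s)$ is independent of $\mathcal F_s\vee\sigma(U_1,\dots,U_{s-1})$. Reflection across the line through $k$ shows that its orthogonal component has conditional mean zero.

In both cases $\tilde z_s$ has the law of $z_s$ and is uncorrelated with it, as required.

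Now rotate the given configuration so that $Z=(|Z|,0)$. Choose unit vectors $k^i$ with $y_i=(p\cdot k^i)k^i$: take $k^i=y_i/|y_i|$, or $k^i\perp p$ if $y_i=0$. Give storage $i$ the filtration $\mathcal F^{(k^i)}$. Then $\psi=(p\cdot\zeta)/|Z|$ satisfies $E_i\psi=(y_i\cdot\zeta)/|Z|$, so it solves (1). Finally, $\|E_i\psi\|^2=Vq_i/|Z|^2$. ∎

The main proof uses a certificate. Call a configuration *stationary* if there are real numbers $\mu_i$ with
$$a_i(b_ip-v)=\mu_i(2y_i-p),\qquad\text{where } v=2\Phi Z .$$
Put $M=\operatorname{diag}(\mu)+\Phi aa^\top$. Note that the condition $\langle y_i,p-y_i\rangle=0$ is the same as $|2y_i-p|=1$.

**Lemma 1.** *Fix a stationary configuration. Let $y_i'$ be arbitrary vectors in a Euclidean space containing it, and put $\Delta_i=y_i'-y_i$ and $Z'=p+\sum_ia_iy_i'$. Then*
$$\Phi|Z'|^2-\sum_iw_i\langle p,y_i'\rangle=\sum_{i,l}M_{il}\langle\Delta_i,\Delta_l\rangle+\sum_i\mu_i\langle y_i',p-y_i'\rangle .\tag{8}$$
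*Moreover, a configuration has value $\Phi^*$ if and only if it is stationary and $M$ is positive semidefinite.*

*Proof.* The left side of (8) vanishes at $y'=y$. Expanding around that point and using stationarity, it equals
$$-\sum_i\mu_i\langle2y_i-p,\Delta_i\rangle+\Phi\Big|\sum_ia_i\Delta_i\Big|^2 .$$
Also $-\langle2y_i-p,\Delta_i\rangle=|\Delta_i|^2+\langle y_i',p-y_i'\rangle$. This proves (8).

Any other configuration can be moved isometrically so that it has the same $p$. The last sum in (8) then vanishes. So if $M$ is positive semidefinite, the other configuration has value at most $\Phi$.

Conversely, let the value be $\Phi^*$. Enlarge the space by a unit vector $k$ orthogonal to the configuration. The left side of (8) is nonnegative on the product of spheres $|2y_i'-p|=1$, and is zero at $y$. Lagrange's condition at $y$ is stationarity. For $x\in\mathbb R^n$ and small $\epsilon$, take
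$$2y_i'-p=\cos(2\epsilon x_i)(2y_i-p)+\sin(2\epsilon x_i)\,k .$$
Then $\Delta_i=\epsilon x_ik+O(\epsilon^2)$, and (8) gives $0\le\epsilon^2x^\top Mx+O(\epsilon^3)$. ∎

**Proof of Proposition 4.** The bound on the gain is (3).

*Step 1: case (a).* Release to $\{1,\dots,m\}$ has $v=\tau_mp$ and $2y_i-p=\pm p$. It is stationary with $M=M_m$. By Lemma 1, $\Phi_m=\Phi^*$ if and only if $M_m$ is positive semidefinite. The inequalities $b_{m+1}\le\tau_m\le b_m$ make every $\mu_i$ nonnegative. By the sign of $F'$, they are equivalent to $S^*=S_m$.

Assume from now on that no $M_m$ is positive semidefinite. By Proposition 2, every targeted release has value below $\Phi^*$. Also $S^*$ is none of the $S_m$, so $S_{j-1}<S^*<S_j$ with $j\ge2$.

*Step 2: a fractional bound.* Every configuration has $|Z|\ge\langle p,Z\rangle=1+\sum_ia_iq_i$. The ratios $w_i/a_i=b_i$ are nonincreasing. So for a given $\sum_ia_iq_i$, the sum $\sum_iw_iq_i$ is largest when the $q_i$ are filled in index order. Thus
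$$\Phi\le\frac{\sum_iw_iq_i}{(1+\sum_ia_iq_i)^2}\le F\Big(\sum_ia_iq_i\Big)\le F(S^*).\tag{9}$$
This chain holds for all costs, whether or not the test fails. Define $q^*$ by $q_i^*=1$ for $i<j$, $q_i^*=0$ for $i>j$, and $q_j^*=(S^*-S_{j-1})/a_j\in(0,1)$.

*Step 3: case (b).* Let $l\ne j$ have $e_l=e_j$, and put $q=(q_j^*+q_l^*)/2$. With $p=(1,0)$, take
$$y_j=\big(q,\sqrt{q(1-q)}\big),\qquad y_l=\big(q,-\sqrt{q(1-q)}\big),$$
and $y_i=q_i^*p$ for the other indices. Then $Z=(1+S^*)p$, and the value is $F(S^*)$. By (9) this is $\Phi^*$.

*Step 4: in case (c), every optimal configuration has the form (5).* We first show that $\Phi^*<F(S^*)$. Equality throughout (9) requires that $Z$ be parallel to $p$, that $\sum_ia_iq_i=S^*$, and that
$$0=W(S^*)-\sum_iw_iq_i=\sum_ia_i(b_i-b_j)(q_i^*-q_i).$$
Each term of the last sum is nonnegative, and $b_i\ne b_j$ for $i\ne j$. Hence $q=q^*$. But then $y_j$ is the only $y_i$ with a component orthogonal to $p$, so $Z$ is not parallel to $p$. Equality is therefore impossible.

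Take any optimal configuration, and apply (8) with $y_i'=q_i^*p$. Since $M$ is positive semidefinite,
$$0>\big(\Phi^*-F(S^*)\big)(1+S^*)^2\ge\mu_jq_j^*(1-q_j^*).$$
So $\mu_j<0$. For $i\ne j$, test $M$ on the vector with entry $a_j$ at $i$, entry $-a_i$ at $j$, and zeros elsewhere. This gives $a_j^2\mu_i+a_i^2\mu_j\ge0$, so $\mu_i>0$.

Stationarity now says that the unit vector $2y_i-p$ equals $a_i(b_ip-v)/\mu_i$, which is (5). If $v$ were parallel to $p$, every $y_i$ would be $0$ or $p$, and Step 1 excludes this. So $p$ and $v$ span a plane containing the configuration. In suitable coordinates $p=(1,0)$ and $v_2>0$, and (6) holds. No vector $2y_i-p$ is parallel to $p$, so $0<q_i<1$ for all $i$.

*Step 5: every solution of (6) is optimal.* A solution gives a stationary configuration with $\mu_i=a_i|b_ip-v|$ for $i\ne j$ and $\mu_j=-a_j|b_jp-v|$. Write $2y_i-p=(r_i',r_i)$. The second coordinates of stationarity and of (6) read
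$$\mu_ir_i=-a_iv_2,\qquad v_2=\Phi\,a^\top r .$$
Hence $Mr=0$. Since $v_2\ne0$, they also give
$$\frac{a_j^2}{|\mu_j|}=\frac1\Phi+\sum_{i\ne j}\frac{a_i^2}{\mu_i}.$$
For $x\in\mathbb R^n$, the Cauchy–Schwarz inequality then yields
$$a_j^2x_j^2=\Big(a^\top x-\sum_{i\ne j}a_ix_i\Big)^2\le\frac{a_j^2}{|\mu_j|}\Big(\Phi(a^\top x)^2+\sum_{i\ne j}\mu_ix_i^2\Big).$$
This says that $x^\top Mx\ge0$, and Lemma 1 applies.

*Step 6: uniqueness.* Deleting row and column $j$ of $M$ leaves a positive definite matrix. So the kernel of $M$ is spanned by $r$.

Let $y'$ come from a second solution. It is also optimal, so (8) forces $2\Delta_i=r_ik$ for a common $k\in\mathbb R^2$. Since $r_i\ne0$, the condition $|2y_i'-p|=1$ becomes
$$2k_1\frac{r_i'}{r_i}+2k_2+|k|^2=0\qquad\text{for all }i .$$
The ratio $r_i'/r_i=(v_1-b_i)/v_2$ takes at least two values. Therefore $k_1=0$ and $k_2\in\{0,-2\}$. The choice $k_2=-2$ reflects the configuration and reverses the sign of $v_2$, so it is excluded. Thus $y'=y$, and by (6) the two solutions coincide.

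The optimal configurations in (b) and (c) are planar, so Proposition 3 gives attainment. ∎

**Proof of Proposition 5.** The case $S^*=S_m$ is in Step 1 above. Otherwise, on $[S_{j-1},S_j]$ we have $W(S)=b_j(S+c)$, where $c\ge0$ because $b_i\ge b_j$ for $i<j$. The condition $F'(S^*)=0$ gives $S^*+c=1-c>0$. With $r=(S+c)/(1-c)$,
$$\frac{F(S)}{F(S^*)}=\frac{4r}{(1+r)^2}=1-\Big(\frac{r-1}{r+1}\Big)^2 .$$
This function is unchanged under $r\mapsto1/r$ and decreases for $r\ge1$.

The endpoints of the interval give values $r_-<1<r_+$. Since $S_{j-1}\ge(j-1)a_j$,
$$\frac{r_+}{r_-}=1+\frac{a_j}{S_{j-1}+c}\le\frac j{j-1}.$$
So one of $r_+$ and $1/r_-$ is at most $\sqrt{j/(j-1)}$. At that value the ratio above equals $1-(\sqrt j-\sqrt{j-1})^4$. By (9), $\Phi^*\le F(S^*)$, and the first inequality follows. The constant is smallest at $j=2$, where it equals $12\sqrt2-16$.

For sharpness, take the HYZ price model with $L=2$ and $n\ge j$ identical storages satisfying $1+2e_i=\sqrt{j(j-1)}$. Then $c=0$, $S^*=1$ and $r_+=1/r_-=\sqrt{j/(j-1)}$. By Proposition 2 and the unimodality of $F$, the best targeted gain is $\Phi_{j-1}V=\Phi_jV$. The construction of Step 3, with Proposition 3, gives a policy with gain $F(S^*)V$. ∎

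**Proof of Proposition 6.** Each payoff is concave in the storage's own schedule, and the vector of marginal payoffs at $t$ is $\theta_t\mathbf 1-Q_td_t$. A feasible profile $d$ is therefore an equilibrium exactly when
$$\mathbb E\sum_t(\theta_t\mathbf 1-Q_td_t)^\top d_t'=0\quad\text{for every feasible profile }d'.\tag{10}$$
Feasible profiles form a closed subspace of $L^2$, and each $Q_t$ is symmetric and positive definite. The Riesz representation theorem gives existence and uniqueness.

Profile (7) is adapted. Indeed, $(\bar c_t+\tilde c_t)_i=B_{it}\hat x_{0t}+C_{it}\hat x_{it}$ for $t<L$. For $s<t$, storage $i$ knows $\nu_s$, $\bar c_s$ and $\tilde c_{is}$, and $K_t^{-1}R_s^\circ$ is diagonal.

It is also balanced. The deterministic terms sum to zero by the choice of $\lambda$. For each $s$, the brackets in (7) sum over $t>s$ to $-\bar c_s-\tilde c_s$.

To verify (10), define
$$\Lambda^s=h_s\nu_s+R_s\bar c_s+R_s^\circ\tilde c_s\ \ (s<L),\qquad \Lambda^L=\nu_L\mathbf 1,\qquad \Lambda=\lambda+\sum_{s=1}^L\Lambda^s .$$
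Since each $d_i'$ is adapted and balanced, it suffices to show that
$$\mathbb E\big[(\theta_t\mathbf 1-Q_td_t-\Lambda)_i\mid\mathcal F^i_t\big]=0\qquad\text{for all }i,t .$$
The deterministic terms cancel. We group the remaining terms by the date $s$ of the innovations and errors that they contain.

- For $s>t$, the contribution is $-\Lambda^s$. It is centered and independent of $\mathcal F^i_t$.

- For $s<t$, the contribution is $(Q_t-K_t)K_t^{-1}R_s^\circ\tilde c_s$. Its $i$th coordinate is a linear combination of the errors $\xi_{ls}$ of other storages. These are centered and independent of $\mathcal F^i_t$.

- For $s=t=L$, the contribution is zero.

- For $s=t<L$, the contribution is
$$(\mathbf 1-h_s)\nu_s-N_s\bar c_s-(K_s+R_s^\circ)\tilde c_s-(Q_s-K_s)\tilde c_s .$$
The $i$th coordinate of the last term again involves only other storages' errors. By the definitions of $B_s$ and $C_s$, the $i$th coordinate of the rest is
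$$(\Omega_sC_s)_i\big[(\alpha_s+\sigma+\rho_i)\nu_s-\sigma\hat x_{0s}-\rho_i\hat x_{is}\big].$$
This has conditional mean zero, because
$$\mathbb E[\nu_s\mid\mathcal F^i_s]=\frac{\sigma\hat x_{0s}+\rho_i\hat x_{is}}{\alpha_s+\sigma+\rho_i}.$$

Hence (7) satisfies (10). ∎
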